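\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}
\allowdisplaybreaks

\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\newtheorem{gev}[pro]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lin}{Lin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title[The worst case for the contaminated sample mean]{On the exact worst-case deviation from normality of the contaminated sample mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the inflated variance model, the $k$-th observation of a distribution with finite variance is, with probability $p_k$, stretched about its mean by a factor $\sigma_k$. If the averages of $p_k\sigma_k^2$ tend to a number $L$, then the sample mean need not be asymptotically normal. Berckmoes and Molenberghs showed, under two further conditions, that its standardized version is asymptotically within Kolmogorov distance $L/(1+L)$ of the normal law. We remove these two conditions and find the best possible bound for every $L$. It is given by a normal law convolved with a single rescaled Poisson law. It is at most $c_0\ln(1+L)$ and at most $c_1L/(1+L)$, with optimal constants $c_0\approx0.1425$ and $c_1\approx0.5401$. The result rests on a version of the approximate central limit theorem of Berckmoes, Lowen, and Van Casteren (2013) which is exact for every value of the Lindeberg index.
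\end{abstract}

\maketitle

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$ of a distribution with mean $\mu$ and variance $1$, and assume that, with probability $p_k$, the deviation of the $k$-th observation from $\mu$ gets multiplied by a factor $\sigma_k\geq1$. This is the inflated variance model (Titterington, Smith, and Makov 1985). If the factors grow quickly, then a few contaminated observations carry a fixed share of the total variance, and the sample mean $\overline X_n$ is no longer asymptotically normal. One would then like to know how large an error can be made by using the normal approximation anyway.

Berckmoes and Molenberghs (2015, Theorem 4.10) gave a first answer. If $\frac1n\sum_{k=1}^np_k\sigma_k^2\to L$ and two side conditions hold, then the error, measured by the Kolmogorov distance, is asymptotically at most $L/(1+L)$. They derived this from the approximate central limit theorem of Berckmoes, Lowen, and Van Casteren (2013), which bounds the asymptotic error by the Lindeberg index for every triangular array satisfying Feller's condition.

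A bound by a multiple of the Lindeberg index also follows, without Feller's condition, from the inequality of Osipov (1966) and Feller (1968). Korolev and Dorofeeva (2017) obtained the constant $1.8627$ in that inequality, and Gabdullin, Makarenko, and Shevtsova (2021) estimated the constants in its refinements. Under Feller's condition, the constant $1$ is the best one we know of; see also Berckmoes and Molenberghs (2016). Berckmoes et al.\ (2013) showed that the index cannot be replaced by a higher power of itself. Finally, Cantelli's inequality places every standardized law within distance $0.5409\ldots$ of the normal law (cf.\ Bhattacharya and Ranga Rao 1976).

In this paper, we determine the exact worst case. For every value of the Lindeberg index, the largest asymptotic error is produced by a normal law convolved with one rescaled Poisson law (Theorem \ref{thm:SharpACLT}). The same laws give the best possible bound for the contaminated sample mean for every $L$, and the side conditions are not needed (Theorem \ref{thm:Main}). For small $L$, the new bound is about seven times smaller than $L/(1+L)$.

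The main work is to maximize the distance to the normal law over all infinitely divisible laws with a prescribed normal component. Reducing extremal problems for independent sums to laws with few atoms is a classical idea (Hoeffding 1955; Samuels 1966), and normal-Poisson convolutions are known to be extremal for exponential moments (Pinelis and Utev 1989). Here the test functions are indicators of half-lines, so comparisons based on convexity do not apply. We use the first-order conditions instead, together with Stein's identity for infinitely divisible laws (see Arras and Houdr\'e 2019) and a continuity argument in the Lindeberg index.

Section 2 fixes the model and defines the optimal bound. In section 3 we recall approximate central limit theory and reduce the problem to one about infinitely divisible laws. That problem is solved in section 4, and the sharp bounds are deduced in section 5. Section 6 contains an example and numerical values, and section 7 lists some open questions.

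\section{Formal framework}

Let $F$ be a cumulative distribution function with mean $0$ and variance $1$. For $\mu\in\R$, $p_k\in[0,1]$, and $\sigma_k\geq1$, let $X_1,X_2,\ldots$ be independent with
\[
X_k\sim(1-p_k)F(\cdot-\mu)+p_kF\Big(\frac{\cdot-\mu}{\sigma_k}\Big).
\]
Put
\[
\overline X_n=\frac1n\sum_{k=1}^nX_k,\qquad s_n^2=\sum_{k=1}^n\Var[X_k]=n+\sum_{k=1}^np_k(\sigma_k^2-1)\geq n .
\]
Throughout, $\xi$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$, and
\[
K(\eta,\eta')=\sup_{x\in\R}\big|\PP[\eta\leq x]-\PP[\eta'\leq x]\big|
\]
is the Kolmogorov distance. Berckmoes and Molenberghs (2015) proved that
\begin{equation}\label{eq:old}
\limsup_{n\to\infty}K\Big(\xi,\frac n{s_n}(\overline X_n-\mu)\Big)\leq\frac L{1+L}
\end{equation}
under the condition
\begin{equation}\label{ConL}
\frac1n\sum_{k=1}^np_k\sigma_k^2\to L\in[0,\infty)
\end{equation}
and the side conditions
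\begin{equation}\label{ConSide}
\frac1n\sum_{k=1}^np_k\to0,\qquad\frac1{s_n^2}\max_{k\leq n}p_k\sigma_k^2\to0 .
\end{equation}

We now define the function that will replace the right-hand side of (\ref{eq:old}). For $\lambda\in[0,1]$ and $u>0$, let $N$ be a Poisson variable with mean $\lambda/u^2$, independent of $\xi$, and put
\[
Z_{\lambda,u}=\sqrt{1-\lambda}\,\xi+uN-\frac\lambda u,\qquad\Delta(\lambda)=\sup_{u>0}K(\xi,Z_{\lambda,u}).
\]
We also need the function
\begin{equation}\label{eq:c}
\begin{split}
c(x,u)&=\frac{\Phi(x-u)-\Phi(x)+u\varphi(x)}{u^2}+\frac{x\varphi(x)}2\\
&=\int_0^1(1-t)\big(\varphi'(x-tu)-\varphi'(x)\big)\,dt
=-\frac u2\int_0^1(1-t)^2\varphi''(x-tu)\,dt,
\end{split}
\end{equation}
with $c(x,0)=0$, and the constants
\[
c_0=\sup_{x,u\in\R}c(x,u),\qquad c_1=\max_{t>0}\big(e^{-t^2}-\Phi(-t)\big).
\]
Numerically, $c_0\approx0.1425$ and $c_1\approx0.5401$. The proofs use only that
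\begin{equation}\label{eq:crude}
c_0\leq\varphi(1)<0.242,\qquad0.54<c_1<0.6 .
\end{equation}
The bound on $c_0$ follows from $|\varphi'|\leq\varphi(1)$. For the lower bound on $c_1$, take $t=0.2$. For the upper bound, use $e^{-t^2}-\Phi(-t)\leq\frac12+0.4t-\frac12t^2$ if $t\leq1$, and $e^{-t^2}\leq1/e$ if $t\geq1$.

\section{Approximate central limit theory and infinitely divisible laws}

A standard triangular array (STA) is a family $\{\xi_{n,k}\}$, $1\leq k\leq n$, of centered random variables such that the entries of each row are independent and their variances add up to $1$. It satisfies Feller's condition if $\max_k\E[\xi_{n,k}^2]\to0$, and its Lindeberg index is
\[
\Lin(\{\xi_{n,k}\})=\sup_{\epsilon>0}\limsup_{n\to\infty}\sum_{k=1}^n\E\big[\xi_{n,k}^2;|\xi_{n,k}|\geq\epsilon\big].
\]
The theorem of Berckmoes et al.\ (2013) states that, under Feller's condition,
\begin{equation}\label{eq:ACLT}
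\limsup_{n\to\infty}K\Big(\xi,\sum_{k=1}^n\xi_{n,k}\Big)\leq\Lin(\{\xi_{n,k}\}).
\end{equation}

To improve on this, we describe the possible limits of the row sums by Kolmogorov's canonical representation (Gnedenko and Kolmogorov 1954). The function $k_t(u)=(e^{itu}-1-itu)/u^2$ is continuous on $[-\infty,\infty]$ if we put $k_t(0)=-t^2/2$ and $k_t(\pm\infty)=0$. For a measure $\nu$ on $[-\infty,\infty]$ of total mass $\lambda\leq1$, let $W_\nu$ be a random variable with
\begin{equation}\label{eq:cf}
\E\big[e^{itW_\nu}\big]=\exp\Big(-\frac{(1-\lambda)t^2}2+\int k_t\,d\nu\Big),
\end{equation}
and let $G_\nu$ be its distribution function. This variable is centered, and it has variance $1$ if $\nu$ has no mass at $\pm\infty$. The choice $\nu=\lambda\delta_u$ gives $Z_{\lambda,u}$. Define
\[
D(\lambda)=\sup\{K(\xi,W_\nu):\nu\text{ has total mass }\lambda\}.
\]
Since $\Phi$ is uniformly continuous, $K(\xi,\cdot)$ is continuous under weak convergence. Hence $K(\xi,W_{\lambda\pi})$ is jointly continuous in $\lambda\in[0,1]$ and in $\pi$, which ranges over the compact set of probability measures on $[-\infty,\infty]$. So the supremum is attained, and $D$ is continuous on $[0,1]$. Adding mass at $0$ to $\nu$ does not change $W_\nu$, so $D$ is nondecreasing. Clearly $\Delta\leq D$ and $D(0)=0$.

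The following reduction is the classical argument of accompanying laws.

\begin{pro}\label{pro:Reduction}
Let $\{\xi_{n,k}\}$ be an STA satisfying Feller's condition, and define probability measures by $M_n(A)=\sum_{k=1}^n\E[\xi_{n,k}^2;\xi_{n,k}\in A]$. If $M_n\to(1-\lambda)\delta_0+\nu$ weakly on $[-\infty,\infty]$ along a subsequence, then the row sums converge weakly to $W_\nu$ along that subsequence. Consequently,
\[
\limsup_{n\to\infty}K\Big(\xi,\sum_{k=1}^n\xi_{n,k}\Big)\leq D\big(\Lin(\{\xi_{n,k}\})\big).
\]
\end{pro}

\begin{proof}
Put $f_{n,k}=\E[e^{it\xi_{n,k}}]$. Then $\sum_k(f_{n,k}-1)=\int k_t\,dM_n$, whence
\[
\Big|\prod_kf_{n,k}-\exp\int k_t\,dM_n\Big|\leq\sum_k|f_{n,k}-1|^2\leq\frac{t^4}4\max_k\E[\xi_{n,k}^2]\to0 .
\]
This proves the first assertion. Now let $\lambda$ be the Lindeberg index, and choose a subsequence which realizes the superior limit and along which $M_n$ has a limit $M$. Then $M(\{|u|>\epsilon\})\leq\lambda$ for all $\epsilon>0$. So $M-(1-\lambda)\delta_0$ is a measure of mass $\lambda$, and the first assertion applies.
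\end{proof}

We will need two lower bounds for $D$. Let $\lambda<1$, $\sigma=\sqrt{1-\lambda}$, and $y\geq0$. The choice $\nu=\lambda\delta_\infty$ gives
\begin{equation}\label{eq:low1}
D(\lambda)\geq\Phi(y/\sigma)-\Phi(y).
\end{equation}
The choice $\nu=\lambda\delta_5$ gives $D(\lambda)\geq e^{-\lambda/25}\Phi(y/\sigma)-\Phi(y-\lambda/5)$. As $\Phi(t)\leq0.501+0.4t$ for $t\geq-0.2$, it follows that
\begin{equation}\label{eq:low2}
D(\lambda)\geq0.499+\frac\lambda{25}-0.4y-\Big(1-\frac\lambda{25}\Big)\Phi(-y/\sigma).
\end{equation}

We will also use the Berry--Esseen inequality for Poisson random sums.

\begin{thm}[Korolev and Shevtsova 2012]\label{thm:KS}
Let $Y_1,Y_2,\ldots$ be independent and identically distributed with $0<\E[|Y_1|^3]<\infty$, let $N$ be an independent Poisson variable with mean $m>0$, and put $T=Y_1+\cdots+Y_N$. Then
\[
K\Big(\xi,\frac{T-\E[T]}{\sqrt{\Var[T]}}\Big)\leq0.3051\,\frac{m\E[|Y_1|^3]}{(m\E[Y_1^2])^{3/2}}.
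\]
\end{thm}

In particular, let $V$ have characteristic function $\exp\int k_t\,d\rho$, where $\rho$ is a measure on $[0,v]$ of mass $s^2>0$. Then
\begin{equation}\label{eq:BE}
K(\xi,V/s)\leq\frac v{3s}.
\end{equation}
This is trivial if $v=0$. Otherwise, move the mass of $[0,\epsilon]$ to the point $\epsilon$, apply Theorem \ref{thm:KS}, and let $\epsilon\downarrow0$.

\section{The extremal laws}

In this section we show that $D=\Delta$ on $(0,1)$. The decimal estimates in the proofs require only arithmetic and values of $\varphi$, $\Phi$, $\exp$, and $\ln$ at the indicated points.

Fix $0<\lambda<1$. Reflecting $\nu$ changes the sign of $W_\nu$, and $D(\lambda)>0$ by (\ref{eq:low1}). So there are a point $x\in\R$ and a measure $\nu$ of mass $\lambda$ with
\[
G_\nu(x)-\Phi(x)=D(\lambda).
\]
We call $(x,\nu)$ an \emph{extremal pair}. Given such a pair, we write $W=W_\nu$, $G=G_\nu$, and $D=D(\lambda)$, and we let $S$ be the support of $\nu$. Because of the normal component, $G$ is smooth and has a positive density $g$. The function
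\[
q(u)=\frac{G(x-u)-G(x)+ug(x)}{u^2},\qquad q(0)=\frac{g'(x)}2,\quad q(\pm\infty)=0,
\]
is continuous on $[-\infty,\infty]$. We put
\[
\sigma=\sqrt{1-\lambda},\quad p=G(x),\quad\beta=\varphi(x),\quad\kappa=\max q,\quad\theta=\kappa+\frac{x\beta}2 .
\]
If $S\subset(0,\infty)$, we also put $d=\int u^{-1}\nu(du)$. In that case $W$ has the law of $\sigma\xi-d+J$, where $J\geq0$ is an independent compound Poisson variable with jumps in $S$. Then $g$ is a mixture of normal densities with variance $\sigma^2$ and means at least $-d$.

We start with the first-order conditions.

\begin{lem}\label{lem:First}
Every extremal pair has the following properties.
\begin{enumerate}
\item $g(x)=\beta$, $\kappa\geq\beta^2/(4p)$, and $S$ is a compact subset of $\R$.
\item For $u\in S$,
\[
G(x-u)=p-\beta u+\kappa u^2,\qquad g(x-u)=\beta-2\kappa u,\qquad g'(x-u)\leq2\kappa .
\]
\item $0\leq\theta\leq c(x,u)$ for $u\in S$.
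\item $-xp\leq\sigma^2\beta+\int(\beta-\kappa u)\,\nu(du)\leq\varphi(0)$.
\item There is a differentiable function $\psi\leq D(\cdot)$ on $(0,1)$ with $\psi(\lambda)=D(\lambda)$ and $\psi'(\lambda)=\theta/\sigma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $G-\Phi$ is maximal at $x$, we have $g(x)=\beta$, $g'(x)\leq-x\beta$, and
\begin{equation}\label{eq:compare}
G(x-u)-G(x)\leq\Phi(x-u)-\Phi(x)\qquad(u\in\R).
\end{equation}
Let $\rho$ be a finite signed measure with $\nu+\epsilon\rho\geq0$ for small $\epsilon\geq0$. Passing from $\nu$ to $\nu+\epsilon\rho$ adds $\epsilon\int(k_t-k_t(0))\,d\rho$ to the exponent in (\ref{eq:cf}). The normal factor and the bound $|k_t|\leq t^2/2$ allow us to differentiate the Fourier inversion formula, which gives
\begin{equation}\label{eq:variation}
\frac d{d\epsilon}\Big|_{\epsilon=0}G_{\nu+\epsilon\rho}(x)=\int\big(q-q(0)\big)\,d\rho .
\end{equation}
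Taking $\rho=\lambda\delta_u-\nu$, we get $\lambda q(u)\leq\int q\,d\nu$ for all $u$. So $q=\kappa$ on $S$. Also, $\kappa\geq q(2p/\beta)\geq\beta^2/(4p)>0=q(\pm\infty)$. This proves (1). The function
\begin{equation}\label{eq:H}
H(u)=p-\beta u+\kappa u^2-G(x-u)
\end{equation}
is nonnegative and vanishes on $S$. Hence $H'=0$ and $H''\geq0$ on $S$, which proves (2).

Differentiating (\ref{eq:cf}) in $t$ and inverting yields Stein's identity
\begin{equation}\label{eq:Stein}
yg(y)=-\sigma^2g'(y)+\int\frac{g(y-u)-g(y)}u\,\nu(du),
\end{equation}
where the integrand is $-g'(y)$ at $u=0$. For $y=x$ the integrand equals $-2\kappa$ on $S$. So $\sigma^2g'(x)=-x\beta-2\kappa\lambda$, which can be written in the two forms
\[
g'(x)+x\beta=-\frac{2\lambda\theta}{\sigma^2},\qquad\kappa-\frac{g'(x)}2=\frac\theta{\sigma^2}.
\]
The first form shows that $\theta\geq0$. The upper bound in (3) follows from (\ref{eq:compare}), and from $g'(x)\leq-x\beta$ if $u=0$. The second form and (\ref{eq:variation}) give (5) with $\psi(\ell)=G_{\ell\nu/\lambda}(x)-\Phi(x)$.

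Finally, integrating (\ref{eq:Stein}) gives
\[
-xp\leq-\int_{-\infty}^xyg(y)\,dy=\sigma^2\beta+\int\frac{G(x)-G(x-u)}u\,\nu(du).
\]
By (2), the integrand equals $\beta-\kappa u$ on $S$. It is at most $\beta$ for $u\geq0$, and at most $\varphi(0)$ for $u<0$ by (\ref{eq:compare}). This proves (4).
\end{proof}

We call an extremal pair \emph{regular} if
\[
\theta\geq0.1\qquad\text{or}\qquad D+3\theta\geq0.53 .
\]
We will show that the measure of a regular pair is a point mass. We will then show that the point $(D,\theta)$ cannot cross the boundary of the regular region as $\lambda$ increases, so that all extremal pairs are regular.

\begin{lem}\label{lem:Location}
For a regular pair, $-1<x<1$, and $u\geq\max\{15\theta,3x\}\geq0$ for all $u\in S$. Moreover,
\begin{equation}\label{eq:xbound}
\theta\leq0.1\ \Rightarrow\ x<0.35,\qquad\qquad\theta\leq\tfrac7{75}\ \Rightarrow\ x\leq5\theta-\tfrac16 .
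\end{equation}
\end{lem}

\begin{proof}
Suppose that $x\leq-1$. For $u\geq0$ we have $c(x,u)\leq0$, since $\varphi''\geq0$ on $(-\infty,-1]$. For $u<0$, (\ref{eq:c}) and $\varphi''\leq2\varphi(\sqrt3)$ give $c(x,u)\leq\min\{0.0297|u|,u^{-2}\}<0.096$; to see the last step, compare $|u|$ with $3.23$. So $\theta<0.096$. The function $\varphi(0)/t-\Phi(-t)$ decreases for $t>0$, so Lemma \ref{lem:First}(4) gives $D\leq\varphi(0)-\Phi(-1)<0.241$. Then the pair is not regular. Hence $x>-1$.

Let $u\in S$ and suppose that $u<0$. If $x\leq0$, then $\varphi'(y)<\varphi'(x)$ for all $y>x$, so $c(x,u)<0$. If $x>0$, then $\Phi$ is concave on $[x,\infty)$, so $c(x,u)\leq x\beta/2<\theta$. Both conclusions contradict Lemma \ref{lem:First}(3). Thus $u\geq0$, and $-\varphi''\leq\varphi(0)<0.4$ gives $\theta\leq c(x,u)\leq u/15$.

Now let $x>0$, so that $\theta>0$ and $u>0$. If $u\leq3x$, then the mean of $y^2$ over $[x-u,x]$ is $x^2-xu+u^2/3\leq x^2$. Jensen's inequality then gives $\Phi(x)-\Phi(x-u)\geq u\beta$, and again $c(x,u)\leq x\beta/2<\theta$. So $u>3x$.

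If $x\geq1$, then $d\leq1/3$, and either $J=0$ or $J\geq3x$. So $|x+d-J|\geq x$, and $g(x)\leq\varphi(x/\sigma)/\sigma<\varphi(x)$, which is impossible. Hence $x<1$.

Lemma \ref{lem:First}(1) implies that
\begin{equation}\label{eq:chi}
\theta\geq\chi(x),\qquad\text{where }\chi(y)=\tfrac14\varphi(y)^2+\tfrac12y\varphi(y).
\end{equation}
We have $\chi'(y)=\frac12\varphi(y)(1-y^2-y\varphi(y))$. So on $[0,1]$ the function $\chi$ first increases and then decreases, and $\chi'<1/5$ there. Furthermore, $\chi(0.3)>0.0935>7/75$, $\chi(0.35)>0.1$, and $\chi(1)>0.13$. This gives the first implication in (\ref{eq:xbound}), and it shows that $\theta\leq7/75$ forces $x<0.3$. On $[0,0.3]$ we have $\chi(y)-y/5\geq\chi(0.3)-0.06>1/30$. On $[-1/6,0]$ we have $\chi(y)-y/5\geq\varphi(1/6)^2/4>1/30$. The second implication follows if $x\geq-1/6$, and it is trivial otherwise.
\end{proof}

The next lemma rules out small jumps, including an extra normal component.

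\begin{lem}\label{lem:Jumps}
For a regular pair, $\min S\geq7/5$.
\end{lem}

\begin{proof}
Suppose that $\min S<7/5$. By Lemma \ref{lem:Location}, $\theta<7/75$ and $x\leq5\theta-1/6$. By regularity, $D\geq0.53-3\theta$.

\emph{Step 1: $S$ does not meet $[1/4,2]$.} Let $u\in S\cap[1/4,2]$. Taking expectations in
\[
(W-x-2)^2\geq4\cdot1_{\{W\leq x\}}+u(4+u)1_{\{W\leq x-u\}}
\]
and using Lemma \ref{lem:First}(2), we get
\begin{equation}\label{eq:Cantelli}
(2+u)^2p-u^2(4+u)(\beta-\kappa u)\leq1+(2+x)^2 .
\end{equation}
With $\epsilon=0.4-\beta>0$ and $x_+=\max\{x,0\}$,
\[
p=\Phi(x)+D\geq1.03+0.4x-3\theta-\epsilon x_+,\qquad\beta-\kappa u=(0.4-\epsilon)\Big(1+\frac{ux}2\Big)-\theta u .
\]
Since $\theta\leq u/15$, we have $-1<x\leq(2u-1)/6\leq u^2/6$. Also $(2+u)^2\leq6(4+u)$. Hence $(2+u)^2x_+\leq u^2(4+u)(1+ux/2)$. So the terms containing $\epsilon$ make a nonnegative contribution to the left-hand side of (\ref{eq:Cantelli}). Dropping them, we get $Q(x,\theta)\leq0$, where
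\begin{align*}
Q(x,\theta)={}&(2+u)^2(1.03+0.4x-3\theta)\\
&-u^2(4+u)(0.4+0.2ux-\theta u)-1-(2+x)^2 .
\end{align*}
The function $Q$ is nonincreasing in $\theta$, because $u^3(4+u)\leq3(2+u)^2$ for $0\leq u\leq2$. Furthermore,
\[
Q(x,\theta)-Q(\bar x,\theta)=(\bar x-x)(4+x+\bar x-A),
\]
where $A=0.4(2+u)^2-0.2u^3(4+u)\leq0.4((2+u)^2-2u^3)\leq2.8$. As $x>-1$, it follows that
\begin{equation}\label{eq:Q}
Q(\bar x,\bar\theta)\leq0\qquad\text{whenever }\bar x\geq\max\{x,-\tfrac1{12}\}\text{ and }\bar\theta\geq\theta .
\end{equation}

If $u\leq7/5$, take $\bar x=(2u-1)/6$ and $\bar\theta=u/15$. Then
\[
900\,Q(\bar x,\bar\theta)=30u^4-300u^3-913u^2+2128u-457 .
\]
This polynomial is concave on $[1/4,7/5]$ and exceeds $13$ at both endpoints, contradicting (\ref{eq:Q}). So $S$ does not meet $[1/4,7/5]$. Therefore $\min S<1/4$, which gives
\begin{equation}\label{eq:smalltheta}
\theta<\tfrac1{60},\qquad x<0,\qquad D>0.48 .
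\end{equation}
For $7/5\leq u\leq2$ we now have
\[
Q(0,\tfrac1{60})\geq u(4+u)(0.98-0.4u)-1.08\geq7.56\cdot0.18-1.08>0,
\]
which again contradicts (\ref{eq:Q}).

\emph{Step 2: the drift due to the large jumps.} Lemma \ref{lem:First}(4) and (\ref{eq:smalltheta}) give $|x|(0.48+\Phi(x))\leq\varphi(x)$. The left-hand side increases with $|x|$, the right-hand side decreases, and the inequality fails at $x=-1/2$. Hence
\[
x>-\tfrac12,\qquad\beta>0.35,\qquad p>0.78 .
\]
By Step 1, we can write $W=V+J'-d'$ with $V$ and $J'$ independent. Here $J'\geq0$ is the sum of the jumps larger than $2$, and $d'=\int_{(2,\infty)}u^{-1}\nu(du)\leq1/2$. The variable $V$ consists of the normal component and the compensated jumps smaller than $1/4$. It is centered with variance $s^2=1-\nu((2,\infty))>0$.

Put $b=\beta/(2\kappa)$. We claim that $d'\leq1/b$. Let $u\in S$ with $u>2$, and put $w=1-u/b$. Then $0<w<1$, since $w=g(x-u)/\beta$. Lemma \ref{lem:First}(1) says that $\kappa b^2\leq p$, so
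\[
G(x-u)=p-\kappa b^2(1-w^2)\geq pw^2 .
\]
As $V$ has no negative jumps, $\E[e^{-tV}]\leq e^{s^2t^2/2}$ for $t\geq0$. Hence
\[
G(x-u)\leq\PP[V\leq-\tfrac32]\leq e^{-9/(8s^2)} .
\]
Using $e^{-t}\leq1/(et)$, we obtain $w\leq16s^2/(9e\sqrt p)\leq s^2$. So $u\geq b(1-s^2)$, and integration over $(2,\infty)$ proves the claim.

\emph{Step 3: the largest small jump.} Let $v=\max(S\cap[0,1/4])$. Since $v\geq15\theta$,
\[
x+d'\leq x+\frac1b=\frac{2\theta}\beta\leq0.4v .
\]
Therefore
\[
\PP[V\leq-0.6v]\geq G(x-v)\geq p-\beta v>0.68 .
\]
Put $t=0.6v/s$. If $t\geq3/4$, then Cantelli's inequality bounds this probability by $1/(1+t^2)\leq0.64$. If $t\leq3/4$, then (\ref{eq:BE}) bounds it by $\Phi(-t)+t/1.8$, which increases with $t$ and is less than $0.65$ at $t=3/4$. In both cases we have a contradiction.
\end{proof}

\begin{lem}\label{lem:Atom}
For a regular pair, $\nu=\lambda\delta_u$ for some $u\geq7/5$ with $u-x>1$.
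\end{lem}

\begin{proof}
Put $u_0=\min S\geq7/5$. We first check that $u_0-x>1.065$. This is clear if $x\leq1/3$, and it follows from $u_0\geq3x$ if $x\geq0.54$. On $[1/3,0.54]$ we have $\chi'\geq\chi'(0.54)>1/15$. So in the remaining case (\ref{eq:chi}) gives
\[
u_0-x\geq15\chi(x)-x\geq15\chi(\tfrac13)-\tfrac13>1.1 .
\]
On the other hand, $\sigma+d\leq\sigma+\frac57(1-\sigma^2)\leq\frac57+\frac7{20}<1.065$. Thus $x-u<-d-\sigma$ for all $u\geq u_0$. Each normal density in the mixture $g$ has a positive second derivative to the left of $-d-\sigma$. So the function (\ref{eq:H}) satisfies $H'''(u)=g''(x-u)>0$ on $[u_0,\infty)$. By Rolle's theorem, it cannot have two multiple zeros there. Since every point of $S$ is a multiple zero of $H$, we conclude that $S=\{u_0\}$.
\end{proof}

We now show that no extremal pair lies on the boundary of the regular region.

\begin{lem}\label{lem:Boundary}
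A regular pair with $\theta\leq0.1$ satisfies $D+3\theta>0.53$. Moreover, with $u$ as in Lemma \ref{lem:Atom}, it satisfies $\theta\geq\sigma/4$, $x+d>0$, and $u-x-d>2$.
\end{lem}

\begin{proof}
We have $d=\lambda/u$ and $x<0.35$. Put
\[
\tau=-\ln\sigma^2,\quad b=\frac\beta{2\kappa},\quad\zeta=x+\frac1b=\frac{2\theta}\beta,\quad f=\frac{\sigma^2}{u-x-d},\quad z=\frac{x+d}\sigma .
\]
Since $g(x-u)=2\kappa(b-u)$, we have $b>u\geq1.4$. Since $u-x>1>1/u$, we have $0<f\leq1/(u-x)$. Also,
\[
5\theta\leq\zeta<0.534 .
\]
Indeed, $\beta>0.375$ if $x\geq-0.35$, and $\zeta<1/1.4-0.35$ otherwise.

\emph{Step 1: three inequalities.} The mixture representation shows that $g(y)\leq fg'(y)$ for $y\leq x-u$. At $y=x-u$, Lemma \ref{lem:First}(2) turns this into
\begin{equation}\label{eq:P1}
b\leq u+f .
\end{equation}
Integrating over $y\leq x-u$ gives $G(x-u)\leq fg(x-u)$, that is,
\[
p-\kappa b^2+\kappa(b-u)^2\leq2\kappa f(b-u).
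\]
Hence $p\leq\kappa(b^2+f^2)$, or $2p/\beta\leq b+f^2/b$. The ratio $\Phi(x)/\varphi(x)=\int_0^\infty e^{xt-t^2/2}dt$ is at least $\sqrt{\pi/2}+x$. So $2p/\beta\geq2.5+2x+5D$. Substituting $x=\zeta-1/b$ and using regularity, we get
\begin{equation}\label{eq:P2}
b+\frac{2+f^2}b\geq2.5+10\theta+5D\geq\min\{3.5+5D,\,4.65\}.
\end{equation}
Keeping only the term without jumps in $g(x)$ gives
\begin{equation}\label{eq:P3}
\varphi(z)\leq e^{\lambda/u^2}\sigma\beta,\qquad\text{that is,}\qquad z^2-x^2\geq\tau-\frac{2\lambda}{u^2}.
\end{equation}
Since $z^2-x^2=\lambda\sigma^{-2}(x+1/u)^2-\lambda/u^2$, an equivalent form is
\begin{equation}\label{eq:P4}
\frac\tau{e^\tau-1}-\frac{e^{-\tau}}{u^2}\leq\Big(x+\frac1u\Big)^2,\qquad\text{where }x+\frac1u=\zeta+\frac1u-\frac1b>0 .
\end{equation}
For $a\leq1/2$, the function $h_a(\tau)=\tau/(e^\tau-1)-ae^{-\tau}$ is decreasing. To see this, write it as $\int_0^1(1+t\ell)^{-1}dt-a/(1+\ell)$ with $\ell=e^\tau-1$, and differentiate in $\ell$.

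\emph{Step 2: $u\geq1.8$ and $\sigma^2<0.4$.} Suppose that $u<1.8$. The expression $u+1/(u-x)$ increases with $u$ when $u-x>1$. So (\ref{eq:P1}) gives $b\leq1.8+1/(1.8-x)<2.49$. Then $x=\zeta-1/b<0.133$, and this in turn gives $b<2.4$ and $f^2\leq1.267^{-2}<0.63$. But $b+2.63/b<3.5$ on $[1.4,2.4]$, contradicting (\ref{eq:P2}).

So $u\geq1.8$, $f<0.69$, and $1/u-1/b\leq1/1.8-1/2.49<0.154$. Now (\ref{eq:P4}) gives $h_{0.31}(\tau)\leq0.688^2<0.474$. Since $h_{0.31}(\ln2.5)>0.486$, we obtain $\sigma^2<0.4$.

\emph{Step 3: $\tau>2$.} By (\ref{eq:low1}) with $y=0.8$, we now have $D>0.1$. Also $f<0.4/(1.45-1/1.8)<0.45$. So (\ref{eq:P2}) gives $b+2.21/b\geq4$, whence $b>3.33$ and $u>2.88$. It follows that $u-x-d>2.18$ and
\begin{equation}\label{eq:gap}
f<\frac{\sigma^2}{2.18},\qquad\frac1u-\frac1b\leq\frac f{ub}<\min\Big\{\frac{\sigma^2}{20},\frac{\sigma^2}u\Big\}.
\end{equation}
We have $(0.534+\sigma^2/20)^2\leq0.286+0.055\sigma^2$ and $u^{-2}<0.125$. So (\ref{eq:P4}) gives $h_{0.18}(\tau)\leq0.286$. Since $h_{0.18}(2)>0.288$, we obtain $\tau>2$.

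\emph{Step 4: conclusion.} We now have $\lambda>0.864$, $u\geq b-f>3.26$, and $u^{-2}<0.095$. Also $x\geq-1/b>-0.35$, so $\beta>0.375$. Put
\[
y=\sigma z=x+d=x+\frac1u-\frac{\sigma^2}u .
\]
The left-hand side of (\ref{eq:P4}) exceeds $\sigma^2$, so $x+1/u>\sigma$ and $y>0$. By (\ref{eq:gap}), $y\leq\zeta$. By (\ref{eq:P3}), $z>1.345$ and $\varphi(z)\leq1.1\sigma\beta$. The function $\Phi(-z)/(z\varphi(z))$ decreases for $z>0$ and is less than $0.412$ at $1.345$. Hence
\[
\Big(1-\frac\lambda{25}\Big)\Phi(-z)\leq0.966\cdot0.412\cdot1.1\,\beta y\leq0.44\,\beta y .
\]
Combining this with (\ref{eq:low2}) and $3\theta=1.5\beta\zeta\geq1.5\beta y$, we find
\[
D+3\theta\geq0.533-(0.4-1.06\beta)y\geq0.533-0.0025\cdot0.534>0.53 .
\]
Finally, $\theta\geq\beta\sigma z/2\geq\sigma/4$.
\end{proof}

\begin{thm}\label{thm:Extremal}
Let $0<\lambda<1$. Every extremal pair $(x,\nu)$ is regular and has $\nu=\lambda\delta_u$ for some $u\geq7/5$. Consequently, $D(\lambda)=\Delta(\lambda)$, and
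\begin{equation}\label{eq:series}
\Delta(\lambda)=\max_{u>0,\ x\in\R}\Bigg[e^{-\lambda/u^2}\sum_{j=0}^\infty\frac{(\lambda/u^2)^j}{j!}\,\Phi\Big(\frac{x+\lambda/u-ju}{\sqrt{1-\lambda}}\Big)-\Phi(x)\Bigg].
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{lem:Atom}, it suffices to prove regularity. Put
\[
\vartheta(t)=\min\Big\{0.1,\frac{0.53-t}3\Big\}\qquad(0\leq t<0.53).
\]
Suppose that some extremal pair at $\lambda_1\in(0,1)$ is not regular. Then $D(\lambda_1)<0.53$, and this pair has $\theta<\vartheta(D(\lambda_1))$. Since $D$ is continuous and nondecreasing, the function
\[
\Omega(\lambda)=\int_0^{D(\lambda)}\frac{dt}{\vartheta(t)}+\ln(1-\lambda)
\]
is well defined and continuous on $[0,\lambda_1]$. By Lemma \ref{lem:First}(5), each extremal pair at a point $\lambda\in(0,\lambda_1]$ yields a function which lies below $\Omega$, agrees with it at $\lambda$, and has derivative
\begin{equation}\label{eq:slope}
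\frac1{1-\lambda}\Big(\frac\theta{\vartheta(D(\lambda))}-1\Big)
\end{equation}
at $\lambda$. For the given pair at $\lambda_1$ this number is negative, so $\Omega$ is not maximal at $\lambda_1$. Nor is it maximal at $0$. Indeed, $\Omega(0)=0$, while (\ref{eq:low1}) with $y=1$ gives $\Omega(\lambda)\geq(5\varphi(1)-1)\lambda+O(\lambda^2)$, and $5\varphi(1)>1.2$.

So $\Omega$ has an interior maximum. For any extremal pair at that point, (\ref{eq:slope}) vanishes, that is, $\theta=\vartheta(D)$. Such a pair is regular and satisfies $\theta\leq0.1$ and $D+3\theta\leq0.53$. This contradicts Lemma \ref{lem:Boundary}.
\end{proof}

\section{Sharp bounds for the deviation from asymptotic normality}

We first derive two explicit estimates for $\Delta$. Each is exact at one end of the range.

\begin{thm}\label{thm:Constants}
We have $\Delta=D$ on $[0,1]$, so $\Delta$ is continuous and nondecreasing. Furthermore,
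\[
\Delta(\lambda)\leq c_0\ln\frac1{1-\lambda}\qquad\text{and}\qquad\Delta(\lambda)\leq c_1\lambda,
\]
while $\lim_{\lambda\downarrow0}\Delta(\lambda)/\lambda=c_0$ and $\Delta(1)=c_1$.
\end{thm}

\begin{proof}
For any extremal pair at $\lambda\in(0,1)$, Lemma \ref{lem:First}(5) gives
\begin{equation}\label{eq:Dini}
\limsup_{\epsilon\downarrow0}\frac{D(\lambda)-D(\lambda-\epsilon)}\epsilon\leq\frac\theta{1-\lambda}\leq\liminf_{\epsilon\downarrow0}\frac{D(\lambda+\epsilon)-D(\lambda)}\epsilon .
\end{equation}
Recall that a continuous function on an interval is monotone if one of its Dini derivatives has constant sign. Since $\theta\leq c_0$ by Lemma \ref{lem:First}(3), the function $D(\lambda)+c_0\ln(1-\lambda)$ is nonincreasing. This is the first estimate. Formula (\ref{eq:variation}) does not rely on extremality, and for $\nu=0$ and $\rho=\delta_u$ it reads $G_{\lambda\delta_u}(x)-\Phi(x)=c(x,u)\lambda+o(\lambda)$. Hence $D(\lambda)/\lambda\to c_0$.

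The variable $Z_{1,1/t}$ has an atom of mass $e^{-t^2}$ at $-t$, so $c_1\leq\Delta(1)\leq D(1)$. As $D$ is bounded, (\ref{eq:Dini}) shows that there are extremal pairs with $\theta<0.1$ and $\lambda$ arbitrarily close to $1$. For these, Lemma \ref{lem:Boundary} gives $x>-\lambda/u\geq-\sqrt\lambda/u$ and $u-x-d>2$. Hence
\[
D(\lambda)\leq e^{-\lambda/u^2}+\Phi(-2/\sigma)-\Phi(-\sqrt\lambda/u)\leq c_1+\Phi(-2/\sigma).
\]
By continuity, $D(1)=\Delta(1)=c_1$. With Theorem \ref{thm:Extremal}, this shows that $D=\Delta$ on $[0,1]$.

It remains to prove that $D(\lambda)\leq c_1\lambda$. Put $\tau=-\ln(1-\lambda)$. If $\tau\leq1.8$, then $\tau\leq2.16\lambda$, and the first estimate and (\ref{eq:crude}) give $D(\lambda)\leq0.53\lambda\leq c_1\lambda$. If $\tau\geq1.8$, then $\sigma^2<1/6$. By Lemma \ref{lem:Boundary}, $\theta\geq\min\{0.1,\sigma/4\}$, so $\theta/\sigma^2\geq0.6>c_1$. By (\ref{eq:Dini}), $D(\lambda)-c_1\lambda$ is nondecreasing in this range, and it vanishes at $\lambda=1$.
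\end{proof}

We can now give the exact form of (\ref{eq:ACLT}).

\begin{thm}[Sharp approximate central limit theorem]\label{thm:SharpACLT}
If the STA $\{\xi_{n,k}\}$ satisfies Feller's condition, then
\[
\limsup_{n\to\infty}K\Big(\xi,\sum_{k=1}^n\xi_{n,k}\Big)\leq\Delta\big(\Lin(\{\xi_{n,k}\})\big).
\]
For each $\lambda\in[0,1]$, equality holds for some such STA with Lindeberg index $\lambda$. In particular, the smallest constant that can be put in front of the Lindeberg index in (\ref{eq:ACLT}) is $c_1$.
\end{thm}

\begin{proof}
The inequality follows from Proposition \ref{pro:Reduction} and Theorem \ref{thm:Constants}. Given $\lambda$, choose $u$ with $K(\xi,Z_{\lambda,u})=\Delta(\lambda)$. This is possible by Theorem \ref{thm:Extremal} if $0<\lambda<1$. For $\lambda=0$ any $u$ will do, and for $\lambda=1$ we let $1/u$ be a maximizer in the definition of $c_1$. Take a L\'evy process $(Y_t)_t$ with $Y_1$ distributed as $Z_{\lambda,u}$, and put $\xi_{n,k}=Y_{k/n}-Y_{(k-1)/n}$. All entries of the $n$-th row have variance $1/n$, and all row sums equal $Y_1$. For $0<\epsilon<u$ we have $n\E[\xi_{n,1}^2;|\xi_{n,1}|\geq\epsilon]\to\lambda$, so the Lindeberg index is $\lambda$.
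\end{proof}

Returning to the model of section 2, we arrive at our main result.

\begin{thm}\label{thm:Main}
Suppose that $\frac1n\sum_{k=1}^np_k\sigma_k^2\to L\in[0,\infty)$. Then
\begin{equation}\label{eq:Main}
\limsup_{n\to\infty}K\Big(\xi,\frac n{s_n}(\overline X_n-\mu)\Big)\leq\Delta\Big(\frac L{1+L}\Big)\leq\min\Big\{c_0\ln(1+L),\ \frac{c_1L}{1+L}\Big\}.
\end{equation}
For every $L$, the supremum of the left-hand side over all $F$, $(p_k)_k$, and $(\sigma_k)_k$ satisfying (\ref{ConL}) equals $\Delta(L/(1+L))$. This remains true if the side conditions (\ref{ConSide}) are imposed as well. Neither $c_0$ nor $c_1$ can be replaced by a smaller constant.
\end{thm}

\begin{proof}
Put $\lambda=L/(1+L)$ and $\xi_{n,k}=(X_k-\mu)/s_n$. The row sums of this STA are $\frac n{s_n}(\overline X_n-\mu)$. Condition (\ref{ConL}) implies that $p_n\sigma_n^2/n\to0$. So $\max_{k\leq n}p_k\sigma_k^2=o(n)$, and Feller's condition holds because $s_n^2\geq n$.

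Let $X$ have distribution function $F$, and fix $\epsilon>0$ and $A>1$. If $\sigma_k>A$, then $\sigma_k^2\leq\frac{A^2}{A^2-1}(\sigma_k^2-1)$. Separating the contaminating components with $\sigma_k>A$ from all other components, we get
\[
\sum_{k=1}^n\E\big[\xi_{n,k}^2;|\xi_{n,k}|\geq\epsilon\big]\leq A^2\,\E\Big[X^2;|X|\geq\frac{\epsilon s_n}A\Big]+\frac{A^2}{A^2-1}\Big(1-\frac n{s_n^2}\Big).
\]
The first term tends to $0$, and $\limsup_ns_n^2/n\leq1+L$. Letting $A\to\infty$, we find that $\Lin(\{\xi_{n,k}\})\leq\lambda$. Theorems \ref{thm:SharpACLT} and \ref{thm:Constants} now give (\ref{eq:Main}).

For the sharpness we may assume that $L>0$. Choose $u$ with $K(\xi,Z_{\lambda,u})=\Delta(\lambda)$, and fix $\gamma>0$. Let $F$ put mass $\gamma^2/(1+\gamma^2)$ at $1/\gamma$ and mass $1/(1+\gamma^2)$ at $-\gamma$. With $n_0=0$ and $n_j=j!$ for $j\geq1$, define
\[
\sigma_k^2=\max\{1,L,\gamma^2u^2(1+L)n_j\},\qquad p_k=L/\sigma_k^2\qquad(n_{j-1}<k\leq n_j).
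\]
Then $p_k\sigma_k^2=L$ and $p_k\to0$. So (\ref{ConL}) and (\ref{ConSide}) hold, and $s_n^2/n\to1+L$. Along $n=n_j$, the last block contains all but $o(n)$ of the indices, and on this block $\sigma_k/s_n\to\gamma u$. Hence the measures $M_{n_j}$ of Proposition \ref{pro:Reduction} converge to $(1-\lambda)\delta_0+\nu_\gamma$, where
\[
\nu_\gamma=\frac\lambda{1+\gamma^2}\big(\delta_u+\gamma^2\delta_{-\gamma^2u}\big).
\]
The left-hand side of (\ref{eq:Main}) is therefore at least $K(\xi,W_{\nu_\gamma})$. As $\gamma\downarrow0$, this tends to $K(\xi,Z_{\lambda,u})=\Delta(\lambda)$. The optimality of $c_0$ and $c_1$ follows from Theorem \ref{thm:Constants} by letting $L\to0$ and $L\to\infty$, respectively.
\end{proof}

\section{Example and numerical values}

Berckmoes and Molenberghs (2015, Theorem 5.1) studied contamination of power type. In the case below, they showed that the sample mean is weakly consistent but not asymptotically normal, and they obtained the bound $ps^2/(1+ps^2)$.

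\begin{gev}
Let $p_k=pk^{-a}$ and $\sigma_k^2=s^2k^a$, with $0<p<1$, $s>1$, and $a\geq1$. Then, for every $F$,
\[
\limsup_{n\to\infty}K\Big(\xi,\frac n{s_n}(\overline X_n-\mu)\Big)\leq\Delta\Big(\frac{ps^2}{1+ps^2}\Big)\leq c_0\ln(1+ps^2).
\]
\end{gev}

\begin{proof}
Apply Theorem \ref{thm:Main} with $L=ps^2$.
\end{proof}

The table compares (\ref{eq:old}) with the optimal bound. Its last two rows are rounded numerical evaluations of (\ref{eq:series}), and of $c_1$ in the last column. They serve as an illustration and are not used in any proof.

\begin{center}
\medskip
\begin{tabular}{l|cccccc}
$L$ & $1/4$ & $1$ & $3$ & $9$ & $99$ & $\to\infty$\\ \hline
$L/(1+L)$ & $0.200$ & $0.500$ & $0.750$ & $0.900$ & $0.990$ & $1$\\
$\Delta(L/(1+L))$ & $0.032$ & $0.097$ & $0.185$ & $0.285$ & $0.439$ & $0.540$\\
maximizing $u$ & $5.3$ & $5.1$ & $4.8$ & $4.7$ & $4.7$ & $4.9$
\end{tabular}
\medskip
\end{center}

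In each of these cases, the most harmful contamination consists of rare outliers on one side, each of which moves the sample mean by about five standard errors.

\section{Open questions}

{\bf Question 1.} The models which approach the bound in Theorem \ref{thm:Main} use very skewed distributions $F$. What is the best bound for a given $L$ and a fixed $F$, for instance $F=\Phi$?

\medskip

{\bf Question 2.} Theorem \ref{thm:Extremal} shows that every extremal law has a single jump size. Is the maximizer in (\ref{eq:series}) unique, and is $\Delta$ convex?

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Arras, B., and Houdr\'e, C. (2019). \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer.
\item Berckmoes, B., Lowen, R., and Van Casteren, J. (2013). An isometric study of the Lindeberg--Feller central limit theorem via Stein's method. \emph{J. Math. Anal. Appl.} 405, 484--498.
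\item Berckmoes, B., and Molenberghs, G. (2015). On the asymptotic behavior of the contaminated sample mean. arXiv:1502.07181.
\item Berckmoes, B., and Molenberghs, G. (2016). Approximate central limit theorems. arXiv:1612.07950.
\item Bhattacharya, R. N., and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\item Feller, W. (1968). On the Berry--Esseen theorem. \emph{Z. Wahrsch. Verw. Gebiete} 10, 261--268.
\item Gabdullin, R., Makarenko, V., and Shevtsova, I. (2021). Asymptotically exact constants in natural convergence rate estimates in the Lindeberg theorem. arXiv:2101.04208.
\item Gnedenko, B. V., and Kolmogorov, A. N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.
\item Hoeffding, W. (1955). The extrema of the expected value of a function of independent random variables. \emph{Ann. Math. Statist.} 26, 268--275.
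\item Korolev, V. Yu., and Dorofeeva, A. V. (2017). Bounds of the accuracy of the normal approximation to the distributions of random sums under relaxed moment conditions. \emph{Lith. Math. J.} 57; arXiv:1507.00979.
\item Korolev, V., and Shevtsova, I. (2012). An improvement of the Berry--Esseen inequality with applications to Poisson and mixed Poisson random sums. \emph{Scand. Actuar. J.} 2012, 81--105; arXiv:0912.2795.
\item Osipov, L. V. (1966). A refinement of Lindeberg's theorem. \emph{Teor. Veroyatnost. i Primenen.} 11, 339--342.
\item Pinelis, I. F., and Utev, S. A. (1989). Exact exponential bounds for sums of independent random variables. \emph{Theory Probab. Appl.} 34.
\item Samuels, S. M. (1966). On a Chebyshev-type inequality for sums of independent random variables. \emph{Ann. Math. Statist.} 37, 248--259.
\item Titterington, D. M., Smith, A. F. M., and Makov, U. E. (1985). \emph{Statistical Analysis of Finite Mixture Distributions}. Wiley.
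\end{list}}

\end{document}
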